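\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\Var}{\operatorname{Var}}

\title{Selection of (C)LASSO Solutions by Noisy LCA Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Locally Competitive Algorithm (LCA) is a dynamical system designed to solve LASSO, and its non-negative version CLASSO, on analog hardware. The solutions form a polytope, and each is the output of a fixed point. This paper asks which solution the system reports when it is noisy. The answer depends on where the noise enters. With small independent noise in the neurons, the stationary output tends to the uniform distribution on the polytope. With small noise in the signal, the output is asymptotically deterministic and approaches the solutions that are hardest to dislodge by a signal error. Both results rest on a stability theorem that holds for every dictionary: over unlimited time, an LCA flow is a Lipschitz function of its signal and its accumulated disturbance in the supremum norm.
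\end{abstract}

\section{Introduction}

LASSO~\cite{Tib96} represents a signal by a sparse combination of dictionary atoms. Rozell et al.~\cite{Rozell} introduced LCA, a network of leaky integrators with thresholds, so that a circuit could compute such representations. Tang~\cite{Tang} proved that the output of every LCA flow approaches the solution set, for LASSO and for the non-negative problem CLASSO. That theorem allows the solution to be non-unique, as it can be for dictionaries with repeated or discrete-valued atoms~\cite{Tib13}. LCA then has a continuum of fixed points, and no force acts along it. In a physical circuit, arbitrarily weak noise can therefore decide the answer. It is natural to ask what it decides.

Existing results on LCA do not address this. The tracking bounds of Balavoine, Rozell and Romberg~\cite{BRR} assume a restricted isometry property. Centorrino et al.~\cite{Cen23,Cen24} show that networks of this type are nonexpansive in a weighted norm, but nonexpansiveness alone lets a persistent disturbance accumulate without bound. Hu, Genkin and Chklovskii~\cite{Hu} bound the representation error of a related spiking network under noise, without identifying a selected solution.

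More is known for gradient systems. With isotropic noise they have a Gibbs stationary law, whose small-noise limit follows from Laplace's method~\cite{Hwang}; such dynamics have been proposed for sparse coding in~\cite{Fang}. Noise-induced motion along smooth manifolds of equilibria is described in~\cite{Katz} and applied to label noise in~\cite{Blanc,LWA}. However, LCA is not the subgradient flow of its objective. As Tang points out~\cite[Appendix D]{Tang}, its output can stand still while every subgradient is bounded away from zero. Moreover, signal noise causes no drift or diffusion along the solution polytope until a neuron crosses its threshold.

This paper first proves that LCA is Lipschitz in its disturbances, uniformly in time, and that it stays close to the disturbed subgradient flow. The constants depend only on the dictionary. The closest results of this type that the author knows concern the Skorokhod problem~\cite{DI} and subgradient flows of polyhedral functions~\cite{STG}. Two selection laws follow. Neuron noise of amplitude $\sigma$ makes the output uniform on the solution polytope, up to an error $O(\sigma\sqrt{\log(1/\sigma)})$. Signal noise leaves each coefficient with variance at most $\sigma^2$ and selects the most robust solutions, all of which have maximal support.

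Section~\ref{sec:background} collects the general tools. Section~\ref{sec:lca} introduces LCA with disturbances and states the deterministic theorems. Section~\ref{sec:noise} gives the selection laws, and Section~\ref{sec:conclusion} records extensions and what remains open. The proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Dynamical Systems}

Successive projections onto finitely many affine subspaces stay bounded, in whatever order they are applied. This is due to Aharoni, Duchet and Wajnryb~\cite{ADW} and Meshulam~\cite{Mesh}; see~\cite{BT} for extensions and~\cite{DI,VEB} for related results. The version needed here is in continuous time and allows nonsymmetric maps. Appendix~\ref{app:offset} gives a direct proof.

\begin{theorem}\label{thm:offset}
Let $A_1,\dots,A_m$ be linear maps on a finite-dimensional inner product space, with $\langle x,A_jx\rangle\ge c\|A_jx\|^2$ for some $c>0$ and all $x,j$. There is a constant $K$, depending only on these data, with the following property. Suppose that $x(t)$ is locally absolutely continuous and that for almost every $t$
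\[
\dot x=-\sum_j\alpha_jA_j(x-e_j)
\]
for some $\alpha_j\ge0$ and $\|e_j\|\le\eta$, which may depend on $t$. Then $\|x(t)\|\le\|x(0)\|+K\eta$.
\end{theorem}

\subsection{Probability}

For probability laws on $\R^N$, put
\[
d(\mu,\nu)=\inf\Ex\min\{\|X-Y\|,1\},
\]
the infimum being over couplings $X\sim\mu$, $Y\sim\nu$. This metric induces weak convergence and is at most the total variation distance. Throughout, $B$ is a standard Brownian motion. The following facts are standard.

\begin{theorem}\label{thm:standard}
\begin{enumerate}
\item (Schilder; see~\cite{DZ}.) On continuous paths over $[0,\tau]$ with the supremum norm, $\sigma B$ satisfies the large deviation principle with speed $\sigma^{-2}$ and rate $\frac12\|\dot\omega\|_{L^2}^2$.
\item (Gaussian Poincar\'e inequality; see~\cite{Bog}.) If a continuous path functional $g$ satisfies $|g(\omega+\int_0^{\cdot}v)-g(\omega)|\le L\|v\|_{L^2}$ for all $\omega,v$, then $\Var g(B)\le L^2$.
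\item (Reflection coupling~\cite{LR}.) Let $U$ be convex and coercive with Lipschitz gradient. The law proportional to $e^{-2U/\sigma^2}$ is stationary for $dx=-\nabla U(x)\,dt+\sigma\,dB$. The laws at time $t$ from initial points $x,x'$ are within $\|x-x'\|/(\sigma\sqrt t)$ in total variation.
\item (Krylov--Bogolyubov.) Every weak limit point of the time-averaged laws of a Feller process is stationary.
\end{enumerate}
\end{theorem}

\section{LASSO and LCA with Disturbances}\label{sec:lca}

Let $\Phi=[\phi_1,\dots,\phi_N]\in\R^{M\times N}$ have unit columns, and let $G=\Phi^T\Phi$, $s\in\R^M$ and $\lambda>0$. The objective is
\[
E(a)=\tfrac12\|s-\Phi a\|^2+\sum_nC(a_n).
\]
For LASSO, $C(x)=\lambda|x|$ and the activation is $T(x)=\operatorname{sign}(x)(|x|-\lambda)_+$. For CLASSO, $C(x)=\lambda x$ on $[0,\infty)$, $C=+\infty$ elsewhere, and $T(x)=(x-\lambda)_+$.

A state $u\in\R^N$ has output $a=T(u)$, taken componentwise. Write $p=u-a$, so that $p_n\in\partial C(a_n)$. LCA is the system $\dot u=F(u)$, where
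\[
F(u)=\Phi^Ts-u-(G-I)T(u)=\Phi^T(s-\Phi a)-p\ \in\ -\partial E(a).
\]

Let $\cC$ be the set of minimizers and $E^*$ the minimum. All $a^*\in\cC$ have the same $\Phi a^*$, and hence the same $p^*=\Phi^T(s-\Phi a^*)$. The set of fixed points is $\cF=\cC+p^*$ (cf.~\cite{Tang}). Expanding the square gives
\begin{equation}\label{eq:excess}
E(a)-E^*=\tfrac12\|\Phi(a-a^*)\|^2+\sum_n\bigl(C(a_n)-p_n^*a_n\bigr),
\end{equation}
with every term non-negative. In particular, $\cC$ is a polytope.

\begin{definition}
A flow with signal error $v$ and disturbance $w$ is a solution of
\[
u(t)=u(0)+\int_0^t\bigl(F(u(r))+\Phi^Tv(r)\bigr)\,dr+w(t),
\]
where $v$ is locally square integrable and $w$ is continuous with $w(0)=0$. The local oscillation of $w$ is
\[
\osc_t(w)=\sup\{\|w(r)-w(r')\|:\ 0\le r,r'\le t,\ |r-r'|\le1\}.
\]
\end{definition}

Put $\kappa=1+\|\Phi\|^2$, $P=(I+G)^{-1}$ and $\langle x,y\rangle_P=x^TPy$. The field $F$ is $\kappa$-Lipschitz, so flows exist and are unique. The first lemma is a nonexpansiveness estimate of the kind found in~\cite{Cen23}, with a weight that retains a useful dissipation term.

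\begin{lemma}\label{lem:diss}
For states $u,u'$, let $y=a-a'$, $z=p-p'$ and $\Delta=y^TPGy+z^TPz$.
\begin{enumerate}
\item $\langle u-u',F(u)-F(u')\rangle_P\le-\Delta$, and
\[
\Delta\ge\kappa^{-1}(\|\Phi y\|^2+\|z\|^2)\ge\kappa^{-2}\|F(u)-F(u')\|^2.
\]
\item Two flows with the same $w$ and signal errors $v,v'$ satisfy
\begin{gather}
\tfrac{d}{dt}\|u-u'\|_P^2\le-2\Delta+2\sqrt\Delta\,\|v-v'\|,\label{eq:diss}\\
|u_n(t)-u'_n(t)|^2\le2\|u(0)-u'(0)\|^2+\|v-v'\|_{L^2}^2.\label{eq:L2}
\end{gather}
\end{enumerate}
\end{lemma}

From now on, $K$ denotes constants that depend only on $\Phi$. They do not depend on $s$, $\lambda$ or time.

\begin{theorem}\label{thm:lip}
Any two flows, with data $(v,w)$ and $(v',w')$, satisfy
\[
\|u(t)-u'(t)\|\le K\Bigl(\|u(0)-u'(0)\|+\sup_{[0,t]}\|v-v'\|+\sup_{[0,t]}\|w-w'\|\Bigr).
\]
This theorem and Lemma~\ref{lem:diss} remain true if each neuron has its own nondecreasing $1$-Lipschitz activation.
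\end{theorem}

The next theorem gives a sense in which LCA does follow the subgradient flow. For $0<\epsilon\le1$, let $E_\epsilon$ be $E$ with $C$ replaced by its Moreau envelope $C_\epsilon(x)=\min_r\{C(r)+(x-r)^2/2\epsilon\}$. Let $E_0=E$.

\begin{theorem}\label{thm:shadow}
Let $u$ be a flow with $v=0$ and disturbance $w$, and let $0\le\epsilon\le1$. Suppose that
\[
x(t)=a(0)-\int_0^tg(r)\,dr+w(t),
\]
where $g$ is locally integrable and $g\in\partial E_\epsilon(x)$ almost everywhere. Then
\[
\|a(t)-x(t)\|\le K\bigl(\|F(u(0))\|+\osc_t(w)+\epsilon\|p^*\|\bigr).
\]
\end{theorem}

Only the local oscillation of $w$ enters this bound. For Brownian motion it grows like $\sqrt{\log t}$, so the comparison stays useful over very long times.

\section{Selection of LASSO Solutions by Noise}\label{sec:noise}

\begin{definition}
Let $v=0$ and $\sigma>0$. \emph{Neuron noise} is the disturbance $w=\sigma B$, with $B$ in $\R^N$. \emph{Signal noise} is $w=\sigma\Phi^TB$, with $B$ in $\R^M$; it amounts to adding white noise to $s$.
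\end{definition}

In both models each neuron receives a Brownian motion of variance $\sigma^2t$. Only the correlations differ.

\begin{lemma}\label{lem:stat}
In either model there is a unique stationary law, and the law of $u(t)$ converges to it from every initial state. Under this law,
\[
\Ex E(a)-E^*\le N\sigma^2/2,\qquad \Ex\|p-p^*\|^2+\Ex\|F(u)\|^2\le K\sigma^2.
\]
\end{lemma}

Let $\nu_\sigma$ be the stationary law of the output under neuron noise. Let $\pi_\sigma$ have density proportional to $e^{-2E/\sigma^2}$. For LASSO, $\pi_\sigma$ is the posterior for Gaussian errors and a Laplace prior~\cite{Tib96}.

\begin{theorem}\label{thm:gibbs}
For all $s$, $\lambda$ and $\sigma$, with $R=(\|s\|^2+N\sigma^2)/\lambda$,
\[
d(\nu_\sigma,\pi_\sigma)\le K\sigma\sqrt{\log(e+R/\sigma^2)}.
\]
\end{theorem}

Apart from the logarithm, the order is optimal. For CLASSO with $\Phi=1$ and $s=\lambda$, the two laws are those of $\sigma Z_+/\sqrt2$ and $\sigma|Z|/\sqrt2$, with $Z$ standard normal.

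\begin{theorem}\label{thm:uniform}
Fix a (C)LASSO problem, and let $\pi_0$ be normalized Lebesgue measure on $\cC$ in its affine hull. As $\sigma\to0$,
\[
d(\nu_\sigma,\pi_0)=O\bigl(\sigma\sqrt{\log(1/\sigma)}\bigr),
\]
and the mean of $\nu_\sigma$ tends to the centroid of $\cC$.
\end{theorem}

Signal noise obeys a different law, which is expressed through the noiseless system.

\begin{definition}
Suppose $\cC$ is not a single point, and let $\cV$ be the set of $n$ for which $a_n$ is not constant on $\cC$. Start a flow with $w=0$ at the fixed point $a+p^*$, where $a\in\cC$. The \emph{robustness} $\rho(a)$ is the infimum of $\|v\|_{L^2}$ over signal errors that make the output of some neuron in $\cV$ vanish at some time. The set of maximizers of $\rho$ is denoted by $\cC^\star$.
\end{definition}

A signal error smaller than $\rho(a)$ leaves the component of the state along $\cF$ unchanged; see~\eqref{eq:push}. The next lemma describes $\cC^\star$.

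\begin{lemma}\label{lem:rho}
\begin{enumerate}
\item There are increasing $1$-Lipschitz bijections $\Gamma_n$ of $[0,\infty)$ such that $\rho(a)=\min_{n\in\cV}\Gamma_n^{-1}(|a_n|)$.
\item $\cC^\star$ is a polytope of dimension less than $\dim\cC$, contained in the relative interior of $\cC$. It is a single point if any $\dim\cC$ of the coordinates in $\cV$ are linearly independent on the direction space of $\cC$.
\item Let $A$ be the union of the supports of the solutions. Let $\ell_n$, $n\in A$, be the diagonal entries of the orthogonal projector onto the row space of $\Phi_A$, and put
\[
\rho_0(a)=\min_{n\in\cV}|a_n|\sqrt{2/\ell_n}.
\]
If, at the fixed points, each $u_n$ with $n\notin\cV$ is at distance at least $\max_{\cC}\rho_0$ from the kinks of $T$, then $\rho=\rho_0$.
\end{enumerate}
\end{lemma}

In the last case, $\cC^\star$ is the solution set of a linear program.

\begin{theorem}\label{thm:signal}
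Consider signal noise.
\begin{enumerate}
\item For every dictionary, $\Var a_n\le\sigma^2$ for all $n$. This holds at all times from any deterministic initial state, and under the stationary law.
\item Suppose $\cC$ is not a single point, and let $\bar a_\sigma$ be the stationary mean output. Then $\dist(\bar a_\sigma,\cC^\star)\to0$ as $\sigma\to0$.
\end{enumerate}
In particular, if $\cC^\star=\{a^\star\}$, the stationary output tends to $a^\star$ in mean square.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

A noisy LCA circuit forgets its initial state. Neuron noise turns it into an approximate uniform sampler of the (C)LASSO solutions, while signal noise drives it to the most robust ones. Neither favors the vertices of $\cC$, where the sparsest solutions lie.

The deterministic theorems extend beyond the $\ell_1$ penalty. Their proofs use only the monotonicity of $\partial C$ and, for Theorem~\ref{thm:shadow}, the existence of a fixed point. They therefore cover the elastic net and the other convex penalties discussed in~\cite{Tang}.

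Three matters remain open. The proof gives a constant $K$ that can be exponentially large in $N$, and its true size is not determined here. The logarithm in Theorems~\ref{thm:gibbs} and~\ref{thm:uniform} may be removable. Finally, when $\cC^\star$ has more than one point, Theorem~\ref{thm:signal} shows that the output concentrates near a point of $\cC^\star$, but not that this point has a limit as $\sigma\to0$.

\appendix

\section{Proof of Theorem~\ref{thm:offset}}\label{app:offset}

Call the space $H$. If $A_jk=0$, then $\langle x+rk,A_jx\rangle\ge0$ for all real $r$, so $k\perp A_jx$. Hence the range of $A_j$ is $(\ker A_j)^\perp$. If $\Pi_j$ is the orthogonal projector onto this range, then $A_j=\Pi_jA_j\Pi_j$.

Let $\mathcal L$ be the finite family consisting of $H$ and all intersections of the kernels. Choose $\beta\ge1$ such that, for all $j$, all $L\in\mathcal L$ and all $q\in L$,
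\[
\|A_j\|\le\beta,\qquad
\langle q,A_jq\rangle\ge\beta^{-1}\|\Pi_jq\|^2,\qquad
\dist(q,L\cap\ker A_j)\le\beta\|\Pi_jq\|.
\]
Let $Q_L$ be the orthogonal projector onto $L$, put $\Lambda^2=1+4\beta^6$, and define
\[
\Psi(x)=\max_{L\in\mathcal L}\bigl\{\|Q_Lx\|^2+\eta^2\Lambda^{2\codim L}\bigr\}.
\]
The function $\Psi(x(t))$ is locally absolutely continuous. At almost every $t$, its derivative equals that of any maximizing term. Fix such a $t$ and a maximizer $L$, and put $q=Q_Lx$ and $\theta=\eta\Lambda^{\codim L}$. Then
\[
\tfrac{d}{dt}\Psi(x)=-2\sum_j\alpha_j\langle q,A_j(x-e_j)\rangle.
\]
Comparing $L$ with $H$ gives $\|x-q\|\le\theta$, so $\|x-q-e_j\|\le2\theta$.

If $L\subseteq\ker A_j$, the $j$-th term vanishes. Otherwise $L'=L\cap\ker A_j$ has larger codimension, and comparing $L$ with $L'$ gives
\[
\dist(q,L')^2=\|q\|^2-\|Q_{L'}x\|^2\ge(\Lambda^2-1)\theta^2.
\]
Thus $\|\Pi_jq\|\ge2\beta^2\theta$, and
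\[
\langle q,A_j(x-e_j)\rangle\ge\beta^{-1}\|\Pi_jq\|^2-2\beta\theta\|\Pi_jq\|\ge0.
\]
So $\Psi(x(t))$ is nonincreasing, and $\|x(t)\|^2\le\|x(0)\|^2+\eta^2\Lambda^{2\dim H}$. \qed

\section{Proofs for Section~\ref{sec:lca}}

\begin{proof}[Proof of Lemma~\ref{lem:diss}]
The activations are nondecreasing and $1$-Lipschitz, so $y_nz_n\ge0$. Also $u-u'=y+z$ and $F(u)-F(u')=-(Gy+z)$. Since $P(I+G)=I$,
\[
\langle y+z,Gy+z\rangle_P=\Delta+y^Tz\ge\Delta.
\]
The lower bounds on $\Delta$ follow from $PG\succeq G/\kappa$, $P\succeq I/\kappa$ and the Cauchy--Schwarz inequality.

For scalars,
\[
(1+g)(gy^2+z^2)-g(y+z)^2=(gy-z)^2.
\]
Applied in an eigenbasis of $G$, this gives $\|\Phi P(y+z)\|^2\le\Delta$, which proves~\eqref{eq:diss}. The right side of~\eqref{eq:diss} is at most $\frac12\|v-v'\|^2$. Finally, every vector $\delta$ satisfies
\[
\delta_n^2\le(I+G)_{nn}\|\delta\|_P^2=2\|\delta\|_P^2\le2\|\delta\|^2,
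\]
and~\eqref{eq:L2} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
For each diagonal matrix $D$ with entries in $\{0,1\}$, let $A_D=GD+I-D$. The preceding computation, with $y=Dx$ and $z=(I-D)x$, gives
\[
\langle x,A_Dx\rangle_P\ge\kappa^{-1}(\|\Phi y\|^2+\|z\|^2)\ge\kappa^{-2}\|A_Dx\|_P^2.
\]
So these maps satisfy the hypothesis of Theorem~\ref{thm:offset} in the $P$ inner product.

If $A_Dk=0$, the same inequality gives $\Phi k=0$. Then $Pk=k$, so $k$ is $P$-orthogonal to the range of $\Phi^T$. The range of $A_D$ is the $P$-orthogonal complement of its kernel. Hence $\Phi^T=A_DJ_D$ for some matrix $J_D$ depending only on $\Phi$ and $D$.

At each time, $T(u)-T(u')$ equals $u-u'$ multiplied by a diagonal matrix with entries in $[0,1]$. Write that matrix as a convex combination $\sum_D\alpha_DD$. The absolutely continuous function $x=(u-u')-(w-w')$ then satisfies
\[
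\dot x=-\sum_D\alpha_DA_D\bigl(x+(w-w')-J_D(v-v')\bigr).
\]
Apply Theorem~\ref{thm:offset} on $[0,t]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shadow}]
Hold $w$ constant after time $t$. Put $\omega=\osc_t(w)$ and $\Omega=\|F(u(0))\|+\omega$.

\emph{Step 1: $\|F(u(r))\|\le K\Omega$ for all $r$.}
Let $h=1/(4\kappa)$ and $m=\max_{[r,r+h]}\|u-u(r)\|$. The flow equation gives $m\le h\|F(u(r))\|+m/4+\omega$. Therefore
\begin{equation}\label{eq:step}
\|u(r+h)-u(r)-hF(u(r))\|\le m/4+\omega\le\tfrac13h\|F(u(r))\|+\tfrac43\omega.
\end{equation}
In particular, $\|u(h)-u(0)\|\le K\Omega$. The shifted path $u(\cdot+h)$ is a flow with disturbance $w(\cdot+h)-w(h)$, which is within $2\omega$ of $w$. Theorem~\ref{thm:lip} gives $\|u(r+h)-u(r)\|\le K\Omega$ for all $r$. The claim now follows from~\eqref{eq:step}.

\emph{Step 2: $\|p-p^*\|\le K\|F(u)\|$ for every state.}
Let $y=a-a^*$ and $z=p-p^*$, so that $y_nz_n\ge0$ and $-F(u)=Gy+z$. By Carath\'eodory's theorem for cones, $\Phi y=\Phi y'$ for some $y'$ supported on linearly independent columns, with each $y'_n$ a non-negative multiple of $y_n$. Then $\|y'\|\le K\|\Phi y\|$ and
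\[
\|\Phi y\|^2\le y'^T(Gy+z)\le K\|\Phi y\|\,\|F(u)\|.
\]
This bounds $\Phi y$, and hence $z=-F(u)-Gy$.

\emph{Step 3: comparison.}
Write $g=\Phi^T(\Phi x-s)+Z$, where $Z_n\in\partial C(x_n-\epsilon Z_n)$. Let $\delta=u-p^*-x$. Then $a-x=\delta-z$, $\delta(0)=z(0)$, and
\[
\dot\delta=-G(\delta-z)-(p-Z).
\]
Monotonicity of $\partial C$ gives $(p_n-Z_n)(a_n-x_n+\epsilon Z_n)\ge0$. Adding $\epsilon(p_n-Z_n)^2$ yields
\[
(p_n-Z_n)(\delta_n-z_n+\epsilon p_n)\ge0.
\]
For any $\eta>0$, it follows that $p_n-Z_n=\alpha_n(\delta_n-e_n)$ with $\alpha_n\ge0$ and
\[
e_n=z_n-\epsilon p_n-\eta\operatorname{sign}(p_n-Z_n).
\]
Apply Theorem~\ref{thm:offset}, in the Euclidean inner product, to $G$ and the $N$ coordinate projectors. Letting $\eta\to0$ gives $\|\delta(t)\|\le K(\sup_{[0,t]}\|z\|+\epsilon\|p^*\|)$. Steps 1 and 2 give $\sup\|z\|\le K\Omega$, which completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:noise}}

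Some geometry is used repeatedly. By~\eqref{eq:excess}, $p_n^*=\pm\lambda$ for $n\in\cV$, and the sign is positive for CLASSO. For LASSO, changing the signs of $\phi_n$, $u_n$ and $w_n$ preserves flows and both noise models. Assume therefore that $p_n^*=\lambda$ on $\cV$.

Averaging solutions gives $a^\circ\in\cC$ with $a_n^\circ>0$ for all $n\in\cV$. By~\eqref{eq:excess},
\begin{equation}\label{eq:polytope}
\begin{gathered}
\cC=\{a\in a^\circ+\cK:\ a_n\ge0\text{ for }n\in\cV\},\\
\text{where }\cK=\{k:\ \Phi k=0,\ k_n=0\text{ for }n\notin\cV\}.
\end{gathered}
\end{equation}
Hoffman's bound~\cite{Hoff} says that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. With~\eqref{eq:excess}, it gives a problem-dependent $H$ such that
\begin{equation}\label{eq:hoffman}
\dist(a,\cC)\le H\bigl(\sqrt{E(a)-E^*}+E(a)-E^*\bigr).
\end{equation}

\subsection{Stationary Laws and Neuron Noise}

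\begin{proof}[Proof of Lemma~\ref{lem:stat}]
Fix $u^*=a^*+p^*\in\cF$, and consider the non-negative functions
\[
U_1=\tfrac12\|u-u^*\|_P^2,\qquad U_2=\sum_n\int_{u_n^*}^{u_n}(T(r)-a_n^*)\,dr.
\]
It\^o's formula applies to both, since $T$ is Lipschitz. In each case the second-order term is at most $N\sigma^2/2$. Lemma~\ref{lem:diss}, with $u'=u^*$, gives $\nabla U_1\cdot F\le-\Delta$. Convexity gives $\nabla U_2\cdot F=(a-a^*)\cdot F\le E^*-E(a)$.

For the flow started at $u^*$, the time averages of $\Ex\Delta$ and $\Ex E(a)-E^*$ are therefore at most $N\sigma^2/2$. The function $\Delta+E(a)$ is continuous and coercive in $u=a+p$, so the time-averaged laws are tight. A limit point is stationary, and it satisfies the stated bounds by lower semicontinuity and Lemma~\ref{lem:diss}.

Now run a stationary flow $u'$ and a flow $u$ from any initial state, with the same noise. Since $\|u-u'\|_P$ is nonincreasing, the time-averaged laws of the pair are tight. Consider the pair started from a limit point of these laws. Its distance $\|u-u'\|_P$ is both stationary and nonincreasing, hence constant. By~\eqref{eq:diss}, $\Delta=0$ at all times. Thus $p=p'$, $F(u)=F(u')$, and $u-u'$ is constant.

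From any initial state, $u_n$ enters $(-\lambda,\lambda)$ with positive probability. Indeed, the disturbance $w(t)=-(t/h)u_n(0)\Phi^T\phi_n$ on $[0,h]$ gives $u_n(h)=O(h)$. It lies in the support of either noise, and flows are continuous in $w$. When $u_n\in(-\lambda,\lambda)$, the equality $p_n=p'_n$ forces $u_n=u'_n$. So the limit law is carried by the diagonal.

For the original pair, the monotone quantity $\|u-u'\|_P$ must then tend to zero almost surely. Convergence in law and uniqueness follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
First note that
\begin{equation}\label{eq:gibbsenergy}
\int(E-E^*)\,d\pi_\sigma\le N\sigma^2/2.
\end{equation}
Indeed, by convexity,
\[
\beta^N\int e^{-\beta(E(a)-E^*)}\,da=\int e^{-\beta(E(a^*+x/\beta)-E^*)}\,dx
\]
is nondecreasing in $\beta$. Differentiating at $\beta=2/\sigma^2$ gives~\eqref{eq:gibbsenergy}. Since $\lambda\|a\|\le E(a)$ and $E^*\le\|s\|^2/2$, both $\pi_\sigma$ and $\nu_\sigma$ have first moment at most $R/2$.

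Let $u$ be stationary. For $\epsilon>0$, solve $dx=-\nabla E_\epsilon(x)\,dt+\sigma\,dB$ with $x(0)=a(0)$ and the same noise. The oscillation $\osc_t(B)$ is bounded by the maximum of $\lceil t\rceil$ identically distributed variables with Gaussian tails. Its mean is therefore at most $K\sqrt{\log(e+t)}$. Theorem~\ref{thm:shadow} and Lemma~\ref{lem:stat} give
\[
\Ex\|a(t)-x(t)\|\le K\bigl(\sigma\sqrt{\log(e+t)}+\epsilon\|p^*\|\bigr).
\]

Let $\pi^\epsilon$ be proportional to $e^{-2E_\epsilon/\sigma^2}$. By Theorem~\ref{thm:standard}(3), the total variation distance from the law of $x(t)$ to $\pi^\epsilon$ is at most
\[
\frac{1}{\sigma\sqrt t}\Bigl(R/2+\int\|x\|\,d\pi^\epsilon\Bigr).
\]
As $\epsilon\downarrow0$, $E_\epsilon\uparrow E$. By dominated convergence, $\pi^\epsilon\to\pi_\sigma$ in total variation and in first moment. Therefore
\[
d(\nu_\sigma,\pi_\sigma)\le K\sigma\sqrt{\log(e+t)}+R/(\sigma\sqrt t).
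\]
Take $t=R^2/\sigma^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
By~\eqref{eq:hoffman}, \eqref{eq:gibbsenergy} and Lemma~\ref{lem:stat}, $\Ex\dist(a,\cC)=O(\sigma)$ under both $\pi_\sigma$ and $\nu_\sigma$. This settles the case where $\cC$ is a point.

Otherwise, let $a\sim\pi_\sigma$ and write $a=x+y$, with $x\in a^\circ+\cK$ and $y\in\cK^\perp$. Then $\Ex\|y\|=O(\sigma)$. By~\eqref{eq:excess}, the conditional density of $x$ given $y$ is proportional to
\[
g_y(x)=\exp\Bigl(-\frac{2}{\sigma^2}\sum_{n\in\cV}\bigl[C(x_n+y_n)-\lambda(x_n+y_n)\bigr]\Bigr).
\]
Put $m(x)=\min_{n\in\cV}x_n$. Then $g_y=1$ where $m\ge\|y\|$, and everywhere
\[
0\le g_y\le\min\bigl\{1,\ e^{4\lambda(m+\|y\|)/\sigma^2}\bigr\}.
\]

Let $\cC_\gamma=a^\circ+\gamma(\cC-a^\circ)$ and $m_0=m(a^\circ)>0$. Concavity of $m$ gives
\[
\{m\ge-r\}\subseteq\cC_{1+r/m_0}\quad(r\ge0),\qquad
\cC_{1-r/m_0}\subseteq\{m\ge r\}\quad(0\le r\le m_0).
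\]
Comparing volumes shows that $\int|g_y-1_{\cC}|\,dx=O(\|y\|+\sigma^2)$ for $\|y\|\le m_0$. So the conditional law of $x$ is within $O(\|y\|+\sigma^2)$ of $\pi_0$ in total variation. For larger $\|y\|$ this bound is trivial.

Hence $d(\pi_\sigma,\pi_0)=O(\sigma)$, and Theorem~\ref{thm:gibbs} gives the rate. The means converge because $\cC$ is bounded and $\Ex\dist(a,\cC)\to0$.
\end{proof}

\subsection{Signal Noise}

Suppose $\cC$ is not a point. Let $\tilde F$ be the field obtained by giving each neuron in $\cV$ the affine activation $u_n-\lambda$. Lemma~\ref{lem:diss} and Theorem~\ref{thm:lip} apply to it. Put $c_n(u)=\lambda-p_n\ge0$ for $n\in\cV$, and $c_n=0$ otherwise. For $n\in\cV$, $c_n$ vanishes exactly when $u_n\ge\lambda$. Directly from the definitions,
\begin{equation}\label{eq:tilde}
F=\tilde F+(I-G)c,\qquad \tilde F(u+q)=\tilde F(u)-Gq\quad\text{if $q$ is supported in }\cV.
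\end{equation}
For $k\in\cK$, one has $k\cdot\tilde F=-k\cdot p^*=0$. So along any flow of $F$ whose disturbance lies in the range of $\Phi^T$,
\begin{equation}\label{eq:push}
k\cdot(u(t)-u(0))=\int_0^tk\cdot c(u(r))\,dr,\qquad k\in\cK.
\end{equation}

By~\eqref{eq:tilde}, the field $f(\xi)=\tilde F(u^*+\xi)$ does not depend on the choice of $u^*\in\cF$. It takes values in $\cK^\perp$, and $f(0)=0$. A \emph{controlled path} will mean a solution in $\cK^\perp$ of
\[
\dot\xi=f(\xi)+\Phi^Tv.
\]
The controlled path that starts at $0$ is denoted by $\xi^v$.

\begin{proof}[Proof of Lemma~\ref{lem:rho}]
(1) For $n\in\cV$, define
\[
\Gamma_n(r)=\sup\{-\xi_n^v(t):\ t\ge0,\ \|v\|_{L^2}\le r\}.
\]
By~\eqref{eq:L2} and rescaling of $v$, $\Gamma_n$ is $1$-Lipschitz and $\Gamma_n(0)=0$.

Let $r<r'$ and $\beta^2=r'^2-r^2$. Stop a control of norm at most $r$ at any time, and follow it by the constant $-\beta\phi_n/\sqrt h$ for a time $h$. The new control has norm at most $r'$, so $\|f\|\le Kr'$ along its path. The added piece increases $-\xi_n$ by at least $\beta\sqrt h-Kr'h$. For small $h$ this is positive, so $\Gamma_n$ is strictly increasing. Taking $r=0$ and a small fixed $h$ shows that $\Gamma_n$ is unbounded.

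Until a neuron of $\cV$ reaches its threshold, the flow from $a+p^*$ equals $a+p^*+\xi^v$. Its outputs on $\cV$ are then $a_n+\xi_n^v$. This gives the formula for $\rho$.

(2) The maximum $\rho^\star$ is attained, and $\rho^\star\ge\rho(a^\circ)>0$. Thus
\[
\cC^\star=\{a\in\cC:\ a_n\ge\Gamma_n(\rho^\star)\text{ for }n\in\cV\}
\]
is a polytope in the relative interior of $\cC$. Consider the inequalities that are tight at a relative interior point of $\cC^\star$. There is at least one, and each is tight on all of $\cC^\star$. Hence $\dim\cC^\star<\dim\cC$.

No direction in $\cK$ increases all the tight coordinates, since $\rho^\star$ is maximal. They are therefore linearly dependent on $\cK$. Under the stated hypothesis there must be more than $\dim\cC$ of them, and they determine the point.

(3) For $\|v\|_{L^2}\le r\le\max\rho_0$, inequality~\eqref{eq:L2} keeps each neuron outside $\cV$ on one affine piece of $T$. Hence $\dot\xi_A=-G_A\xi_A+\Phi_A^Tv$, where $G_A=\Phi_A^T\Phi_A$. Variation of constants and the Cauchy--Schwarz inequality, with its equality case, give
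\[
\Gamma_n(r)^2=r^2\int_0^\infty(G_Ae^{-2tG_A})_{nn}\,dt=r^2\ell_n/2.
\]
Part (1) now gives $\rho=\rho_0$.
\end{proof}

The next lemma is an exit-time estimate in the manner of Freidlin and Wentzell~\cite{FW}. Because the noise is degenerate, a proof is included.

\begin{lemma}\label{lem:excursion}
Let $d\xi=f(\xi)\,dt+\sigma\Phi^TdB$, with $\xi(0)=0$. Let $0\le r_0<r_1<r_2$, $n\in\cV$ and $t_\sigma=\exp(r_1^2/2\sigma^2)$. There is $\eta>0$ such that the following hold with probability tending to one as $\sigma\to0$.
\begin{enumerate}
\item $-\xi_m\le\Gamma_m(r_2)$ on $[0,t_\sigma]$, for all $m\in\cV$.
\item $-\xi_n\ge\Gamma_n(r_0)+\eta$ on some subinterval of $[0,t_\sigma]$ of length $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
First, every zero of $f$ lies in $\cK$. The output at a zero of $\tilde F$ minimizes the convex function $\tilde E$, obtained from $E$ by replacing $C(a_n)$ with $\lambda a_n$ for $n\in\cV$. So does $a^\circ$, and so does the segment between them. Near $a^\circ$ one has $\tilde E=E$, so this segment starts inside $\cC$. Its direction is therefore in $\cK$. The fixed point equation then gives $p=p^*$, which proves the claim.

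Controlled paths consequently have a \emph{return property}: given $b,\epsilon>0$, there is $\tau$ such that every controlled path with initial norm at most $b$ and $\|v\|_{L^2}\le r_2$ has norm at most $\epsilon$ at some time in $[1,\tau]$. To see this, compare the path with the zero path. The right side of~\eqref{eq:diss} is at most $-\Delta+\|v\|^2$, which bounds both $\sup\|\xi\|$ and $\int\|f(\xi)\|^2$. On the other hand, $\|f\|$ is bounded away from zero on compact subsets of $\cK^\perp\setminus\{0\}$.

(1) Fix $r'\in(r_1,r_2)$. Choose $\epsilon\in(0,1]$ with $\Gamma_m(r')+2\epsilon\le\Gamma_m(r_2)$ for all $m\in\cV$. Take $\tau$ from the return property with initial bound $1$ and target $\epsilon/2$.

Fix $\gamma>0$. Call a time window bad if the increments of $\sigma B$ on it are at supremum distance at least $\gamma$ from $\{\int_0^{\cdot}v:\|v\|_{L^2}\le r'\}$. By Schilder's theorem, a window of length $\tau+1$ is bad with probability at most $\exp(-(r'^2-o(1))/2\sigma^2)$. By a union bound, with probability tending to one no window $[j,j+\tau+1]$ with integer $j\le t_\sigma$ is bad.

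On this event, the increments on every $[t_0,t_0+\tau]$ with $t_0\le t_\sigma$ are within $2\gamma$ of the primitive of a control of norm at most $r'$. For small $\gamma$, Theorem~\ref{thm:lip} puts $\xi$ within $\epsilon/2$ of the corresponding controlled path from $\xi(t_0)$. If $\|\xi(t_0)\|\le\epsilon$, then~\eqref{eq:L2} gives
\[
-\xi_m\le\Gamma_m(r')+2\epsilon\quad(m\in\cV),\qquad \|\xi\|\le b:=\sqrt N(r'+2)
\]
throughout that interval. Also $\|\xi\|\le\epsilon$ again at some time in $[t_0+1,t_0+\tau]$. Induction from $t_0=0$ proves (1), together with $\|\xi\|\le b$ on $[0,t_\sigma]$.

(2) Since $\Gamma_n$ is strictly increasing, there are $\eta>0$ and a compactly supported $v$, with $\|v\|_{L^2}<r_1$, such that $-\xi_n^v\ge\Gamma_n(r_0)+4\eta$ on an interval of length $\eta$. Delay $v$ by the return time for initial bound $b$ and target $\eta$. By~\eqref{eq:L2}, every path with this delayed control and initial norm at most $b$ has $-\xi_n\ge\Gamma_n(r_0)+2\eta$ on an interval of length $\eta$. That interval lies in a fixed window $[0,\tau']$.

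The interval $[0,t_\sigma]$ contains $\lfloor t_\sigma/\tau'\rfloor$ disjoint windows of length $\tau'$. Fix $\gamma>0$. By Schilder's theorem, each window independently has increments within $\gamma$ of the primitive of the delayed control with probability at least $\exp(-(\|v\|_{L^2}^2+o(1))/2\sigma^2)$. Since $\|v\|_{L^2}<r_1$, some window does so with probability tending to one. On the event of (1), $\|\xi\|\le b$ at the start of that window. For small $\gamma$, Theorem~\ref{thm:lip} gives (2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signal}]
(1) Shifting $B$ by $\int_0^{\cdot}v$ adds the signal error $\sigma v$. By~\eqref{eq:L2}, this changes $a_n(t)$ by at most $\sigma\|v\|_{L^2}$. Theorem~\ref{thm:standard}(2) gives $\Var a_n(t)\le\sigma^2$. The bound passes to the stationary law, because variance is lower semicontinuous under weak convergence.

(2) By~\eqref{eq:hoffman} and Lemma~\ref{lem:stat}, $\dist(\bar a_\sigma,\cC)\to0$. Suppose that $\bar a_\sigma\to\bar a\in\cC\setminus\cC^\star$ along a sequence $\sigma\to0$. Let $u$ be the stationary flow. By part (1) and Lemma~\ref{lem:stat}, $u(0)\to\bar u=\bar a+p^*$ in probability.

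Put $r_0=\rho(\bar a)$ and
\[
\cB=\{m\in\cV:\ \bar a_m=\Gamma_m(r_0)\}.
\]
This set is nonempty, and $\bar a_m>\Gamma_m(r_0)$ on $\cV\setminus\cB$. Choose $a^\star\in\cC^\star$ and let $k=a^\star-\bar a\in\cK$. Then $k_m>0$ on $\cB$. Fix $n\in\cB$ and $r_0<r_1<r_2$, with $\theta=r_2-r_0$ small. Drive $\xi$ by the same noise as $u$, and work on the event of Lemma~\ref{lem:excursion}.

The first step is to show that $c_m$ vanishes for $m\notin\cB$. Let $\hat u=\bar u+\xi+\theta 1_{\cV}$, where $1_{\cV}$ is the indicator vector of $\cV$. Since $\Gamma_m$ is $1$-Lipschitz,
\[
\hat u_m-\lambda\ge\bar a_m-\Gamma_m(r_0)\ge0\qquad\text{on }[0,t_\sigma],\quad m\in\cV.
\]
By~\eqref{eq:tilde}, $\hat u$ is therefore a flow of the original LCA on this interval, with the same noise and the constant signal error $\theta\Phi1_{\cV}$. Theorem~\ref{thm:lip} gives
\[
\sup_{[0,t_\sigma]}\|u-\hat u\|\le K(\theta+\|u(0)-\bar u\|).
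\]
Choose $\theta$ so that $2K\theta<\bar a_m-\Gamma_m(r_0)$ for all $m\in\cV\setminus\cB$. With probability tending to one, $c_m(u)=0$ on $[0,t_\sigma]$ for every $m\notin\cB$.

Equation~\eqref{eq:push} now reads
\[
k\cdot(u(t_\sigma)-u(0))=\sum_{m\in\cB}k_m\int_0^{t_\sigma}c_m(u)\,dt.
\]
By stationarity, the left side tends to zero in probability. Since $k_m>0$ and $c_m\ge0$ on $\cB$, so does $\int_0^{t_\sigma}\|c(u)\|\,dt$. Lemma~\ref{lem:diss}(1) for $\tilde F$, together with~\eqref{eq:tilde}, then yields
\[
\sup_{[0,t_\sigma]}\|u-\bar u-\xi\|_P\le\|u(0)-\bar u\|_P+\int_0^{t_\sigma}\|(I-G)c(u)\|_P\,dt\longrightarrow0
\]
in probability.

Lemma~\ref{lem:excursion}(2) gives $\bar u_n+\xi_n\le\lambda-\eta$ on an interval of length $\eta$. With probability tending to one, $u_n\le\lambda-\eta/2$ on that interval, and so
\[
\int_0^{t_\sigma}c_n(u)\,dt\ge\eta\min\{\eta/2,\,2\lambda\}.
\]
This contradicts the convergence of the integral to zero. Every limit point of $\bar a_\sigma$ therefore lies in $\cC^\star$.
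\end{proof}

\end{document}
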